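# Certifying Generalization via the Square Root of the Gradient Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. optimized a generalization bound for Stochastic Gradient Langevin Dynamics (SGLD) and found that the best noise covariance is the square root of the gradient covariance. The optimized bound accumulates the squared trace of this square root along the trajectory. We show that its value at the final point alone controls generalization in two-layer ReLU networks with biases, at any width and with no constraint on the weights.

Let $\Psi_\alpha$ be the sum of the $\alpha$-th powers of the eigenvalues of the empirical and population Fisher matrices. For $\alpha\in[1/2,1]$, $N$ samples and any input distribution on $\mathbb R^d$, the generalization gap is $\tilde O(\Psi_\alpha(d/N)^{1-\alpha}+N^{-1/2})$. We prove matching lower bounds, and a tight, smaller rate for spherical inputs. At bounded $\Psi_\alpha$, the worst-case gap is $\tilde\Theta((d/N)^{\min\{1-\alpha,1/2\}})$ for all $\alpha\in(0,1]$. Thus the square root is the largest power that gives the parametric rate. The main tool is a pruning theorem proved by a minimum cut.

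## 1 Introduction

The covariance of the noise in a training algorithm affects how well its output generalizes. Wang, Zhang, Zhang, Meng, Chen and Liu [1] made this an optimization problem. They fixed the trace of the SGLD noise and minimized an information-theoretical bound, with a greedily chosen prior. The optimal covariance is proportional to $G^{1/2}$, where $G$ is the gradient covariance. Each step then costs a multiple of $(\operatorname{tr}G^{1/2})^2$.

These costs add up, so the bound eventually becomes vacuous. Yet the noise keeps acting after the data have been fitted: it moves the parameters along the set of interpolating models. In the label-noise setting, square-root noise moves them so as to decrease $\operatorname{tr}G^{1/2}$ itself (Section 3). SGD decreases $\operatorname{tr}G$, which a network can minimize while memorizing its training set [2]. This leads to the following question:

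> *Does a small trace of the square root of the gradient covariance, at a single point, imply generalization?*

We answer it for two-layer ReLU networks. Our contributions are as follows.

1. We prove that the squared trace of the square root is an effective width. Every network can be pruned to about that many neurons while approximately keeping its training predictions.
2. We derive a generalization bound in which the network enters only through Fisher eigenvalues. It needs no assumption on the distribution, width, weights or training algorithm.
3. We prove matching lower bounds. They show that the rate improves as the power falls from $1$ (SGD) to $1/2$ (the noise of [1]), and then stops improving.

### 1.1 Related Works

**Implicit bias of the noise.** Label-noise SGD decreases the trace of the Hessian $H$ [3, 4]. Wei and Schwab [5] observed that other noise covariances decrease other functions of the spectrum, and Li, Wang and Arora [4] derived the limiting dynamics for a general covariance. The calculation in Section 3 is an instance of their work. Li, Wen and Lyu [6] showed that Adam with label noise decreases $\operatorname{tr}(\operatorname{Diag}H)^{1/2}$, which is at least $\operatorname{tr}H^{1/2}$.

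**Flatness and generalization.** Without biases, and under assumptions on the inputs, a small Hessian trace implies generalization for two-layer ReLU networks [2, 7]. Vardhan, Taheri and Mazumdar [8] study flattest interpolators for multi-index data. With biases, Wen, Li and Ma [2] constructed memorizing networks of minimal trace. For a bounded top Hessian eigenvalue and inputs uniform on a ball, Liang, Qiao, Wang and Parhi [9] placed the worst-case gap between $N^{-2/(d+1)}$ and $N^{-1/(2d+4)}$. Our spectral hypothesis is stronger than theirs. To our knowledge, it gives the first curvature-only bound for networks with biases that has rate $N^{-1/2}$ for every distribution.

**Compression.** Arora et al. [10] bound the risk of a compressed network. Suzuki, Abe and Nishimura [11] transfer such bounds to the original network, using eigenvalue decay together with bounds on weight norms. Selecting neurons by a determinantal distribution goes back to Mariet and Sra [12], and the identity in our Lemma 3 appears in [13]. Our new step is the minimum cut, which removes the need for a bound on the weights.

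## 2 Preliminaries

**Notations.** The letters $C,c$ denote positive absolute constants, and $N\ge3$. A tilde hides powers of $\log N$. For a fixed $\alpha\in(0,1]$ and a matrix $A$ with singular values $s_k$, write
$$[A]=\sum_k s_k^{2\alpha}=\operatorname{tr}(AA^\top)^\alpha .$$
On positive semi-definite matrices, $K\mapsto\operatorname{tr}K^\alpha$ is monotone, concave and subadditive [14]. Hence $[A]$ does not increase on passing to a submatrix, and it is subadditive over blocks of rows or columns. Likewise, $\operatorname{tr}K^\alpha$ is at most the sum of its values on the diagonal blocks of $K$.

**Networks.** Let $\sigma(t)=\max\{t,0\}$, with $\sigma'(0)=0$. A network of any finite width is
$$f_W(x)=\sum_j a_j\,\sigma(w_j^\top x+b_j),\qquad x\in\mathbb R^d,\qquad W=(a_j,w_j,b_j)_j .$$
An *$m$-neuron subnetwork* keeps at most $m$ of the pairs $(w_j,b_j)$ and may change their output weights.

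**Supervised learning.** The sample $S=(x_i,y_i)_{i\le N}$ is drawn i.i.d. from $\mathcal D$. Let $\bar f$ be $f$ clipped to $[-1,1]$. The loss $\ell(t,y)\in[0,1]$ is 1-Lipschitz in $t\in[-1,1]$. The risks $\mathcal R_S(f)$ and $\mathcal R_{\mathcal D}(f)$ are the means of $\ell(\bar f(x),y)$ over $S$ and $\mathcal D$. The *square loss* is $(t-y)^2/4$, with $|y|\le1$.

**Fisher matrices.** Let $J_S$ have rows $\nabla_Wf_W(x_i)^\top$. Define
$$F_S=\tfrac1NJ_S^\top J_S,\qquad F_{\mathcal D}=\mathbb E_x\,\nabla_Wf_W(x)\nabla_Wf_W(x)^\top,\qquad \Psi_\alpha(W)=\operatorname{tr}F_S^\alpha+\operatorname{tr}F_{\mathcal D}^\alpha .$$
Then $[J_S]=N^\alpha\operatorname{tr}F_S^\alpha$. We set $\Psi_\alpha=\infty$ if $F_{\mathcal D}$ does not exist.

## 3 Formulate the Problem: From the Noise Covariance to a Sharpness Measure

Suppose that labels equal $f_W(x)$ plus fresh centered noise of variance one. Then the gradient of $\frac12(f_W(x)-y)^2$ has covariance $F_S$ over the training inputs and $F_{\mathcal D}$ over the population. These are the two gradient covariances of [1]. Up to a scalar factor, their optimized cost per step is
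$$\inf_{\operatorname{tr}\Sigma=1}\operatorname{tr}(\Sigma^{-1}F_{\mathcal D})=\big(\operatorname{tr}F_{\mathcal D}^{1/2}\big)^2 .$$

The empirical version of this quantity governs the long-run motion. Let $L=\frac1{2N}\sum_i(f_W(x_i)-y_i)^2$. Let $\Gamma$ be a manifold of interpolators near which the model is smooth and $J_S$ has rank $N$. On $\Gamma$, the Hessian $H=\nabla^2L$ equals $F_S$.

Consider gradient descent with step size $\eta$ and gradient noise of covariance $\Sigma$, where the range of $\Sigma$ lies in that of $H$. On the time scale $\eta^{-2}$, the limiting equation of [4] is
$$\dot W=-\tfrac12P_\Gamma\nabla^3L[X],\qquad HX+XH=\Sigma .$$
Here $P_\Gamma$ is the tangent projection and $X$ is supported on the range of $H$. For $\Sigma=H^\alpha/\operatorname{tr}H^\alpha$ we have $X=H^{\alpha-1}/(2\operatorname{tr}H^\alpha)$, so
$$\dot W=-\frac1{4\alpha}\nabla_\Gamma\log\operatorname{tr}F_S^\alpha .$$
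The exponent $\alpha=1$ corresponds to SGD, and $\alpha=1/2$ to the noise of [1]. This calculation is motivation only, and none of our proofs uses it.

**Problem 1.** How large can $|\mathcal R_{\mathcal D}(f_W)-\mathcal R_S(f_W)|$ be, given only $\Psi_\alpha(W)$, $N$ and $d$?

## 4 Obtain the Generalization Bound by Pruning

For $\Lambda\ge1$ and $\gamma\ge0$, define
$$\Delta_\Lambda(\gamma)=\min\left\{\gamma\Big(\frac{\sqrt{\Lambda d}}{N}\Big)^{1-\alpha},\ \Big(\gamma^2\Big(\frac\Lambda N\Big)^{1-\alpha}\Big)^{\frac1{1+\alpha}}\right\}.$$

**Theorem 1.** *Let $\alpha\in[1/2,1]$ and $\delta\in(0,1)$. Take $\Lambda=d$ for an arbitrary $\mathcal D$, or $\Lambda=C\log(N/\delta)$ if $x$ is uniform on the unit sphere. With probability at least $1-\delta$, all networks of all widths satisfy*
$$|\mathcal R_{\mathcal D}(f_W)-\mathcal R_S(f_W)|\le C\,\Delta_\Lambda(\Psi_\alpha(W))\log^{3/2}N+C\sqrt{\frac{\log(N/\delta)}N}.$$

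Up to logarithms, the leading term for the square root is
$$\Psi_{1/2}\sqrt{\frac dN}\quad\text{in general},\qquad\min\Big\{\frac{\Psi_{1/2}\,d^{1/4}}{\sqrt N},\ \frac{\Psi_{1/2}^{4/3}}{N^{1/3}}\Big\}\quad\text{on the sphere}.$$
In particular, the spherical bound has a branch that is free of the dimension. Since the theorem is uniform in $W$, one may minimize $\Psi_\alpha$ over all parametrizations of the same function.

The proof rests on a deterministic pruning theorem. The geometry of the inputs enters through one definition.

**Definition 1.** Let $r\ge1$ be an integer. Points $x_i$ are *$(r,\Lambda)$-spread* if there are unit vectors $u_i\in\mathbb R^{d+1}$ with $\langle u_i,(x_i,1)\rangle\ge1$ and
$$\Big\|\sum_{i\in I}u_iu_i^\top\Big\|_{\rm op}\le\Lambda\qquad\text{whenever }|I|\le r .$$

Taking $u_i=e_{d+1}$ shows that every set of points is $(r,r)$-spread.

**Theorem 2.** *Let $\alpha\in[1/2,1]$, let the inputs be $(r,\Lambda)$-spread, and let $T>0$ satisfy $[J_S]\le T$. Fix a real $n>0$ and an integer $m\ge0$. Put $k=m+1$ if $r=1$, and $k=\min\{m+1,n/r\}$ otherwise. Then there are a set $B$ of at most $2n$ indices and an $m$-neuron subnetwork $g$ such that*
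$$\sum_{i\notin B}\big(f_W(x_i)-g(x_i)\big)^2\le18\,n\left(\frac{\Lambda^{1-\alpha}T^2}{r^\alpha nk}\right)^{1/\alpha}.$$

The choice $\alpha=1/2$, $r=\Lambda=1$ and $n=3T^2/(m+1)$ shows that the empirical version of the per-step cost in [1] acts as a width.

**Corollary 1.** *For any inputs, any network and any $m\ge0$, some $m$-neuron subnetwork $g$ satisfies*
$$\frac1N\sum_i\min\big\{1,(f_W(x_i)-g(x_i))^2\big\}\le\frac{12\,(\operatorname{tr}F_S^{1/2})^2}{m+1}.$$

We outline the argument here and give the details in Appendix B. The vector of predictions is $Aa$, where the activation matrix $A$ is a block of $J_S$. Since $[A]$ is small, a few of its columns approximate $Aa$, provided that $\|a\|$ is small.

The difficulty is that rarely active neurons can make $\|a\|$ large at little cost in curvature. To isolate them, we route the mass $a_j^2$ of each neuron to the samples that activate it. A large flow would certify that $[J_S]$ is large, so there is a small cut. The cut identifies a few samples whose removal leaves neurons of small total mass.

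Applying Theorem 2 at every accuracy gives an entropy bound. Write
$$\nu(T)=\min\big\{(\Lambda d)^{(1-\alpha)/2}\,T,\ (\Lambda^{1-\alpha}T^2)^{1/(1+\alpha)}\big\},$$
so that $\Delta_\Lambda(\gamma)=\nu(N^\alpha\gamma)/N$.

**Lemma 1.** *Let $\alpha\in[1/2,1]$ and $T>0$, let the inputs be $(d,\Lambda)$-spread, and put $n_*=\lceil\nu(T)\rceil$. For every $t\ge1$, the set of vectors $(\bar f_W(x_i))_{i\le N}$ with $[J_S]\le T$ has a Euclidean cover of radius $7t$ and log-cardinality at most $Cn_*^2t^{-2}\log N$.*

Theorem 1 follows by symmetrization and chaining.

## 5 Extension: A Bound from the Training Sample Alone

Theorem 1 uses $F_{\mathcal D}$ because $F_S$ cannot detect neurons that are inactive on the sample. The dynamics of Section 3 decreases only the empirical term. That term is enough if the network is pruned after training.

**Theorem 3.** *Use the square loss, and let $\alpha,\delta,\Lambda$ be as in Theorem 1. With probability at least $1-\delta$, every network $f_W$ has a subnetwork $g$, chosen using only $W$ and the training inputs, such that*
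$$\mathcal R_{\mathcal D}(g)\le6\,\mathcal R_S(f_W)+C\,\Delta_\Lambda(\operatorname{tr}F_S^\alpha)\log N+\frac{C\log(N/\delta)}N .$$

The subnetwork comes from a minimum cut, a selection of columns and a least-squares fit. The proof is in Appendix C.

## 6 Verification of Tightness

This section uses the square loss, and its proofs are in Appendix D. The first construction extends the memorizing network of [2] by letting each neuron memorize a group of samples.

**Theorem 4.** *Let $\alpha\in[1/2,1]$, $d\ge2$ and $p\in[1/N,1/2]$. Let $x$ be uniform on the sphere of radius $\rho$, and let $y\sim\mathrm{Bernoulli}(p)$ be independent of $x$. Every predictor has population risk at least $p/8$. With probability at least $1/2$, some network has zero training risk and satisfies:*

*(a) if $\rho=1/N$, then $\displaystyle\Psi_\alpha\le Cp\Big(\frac{N\log N}{\min\{pN,d\}}\Big)^{1-\alpha}$;*

*(b) if $\rho=1$, then $\Delta_1(\Psi_\alpha)\le Cp\sqrt{\log N}$.*

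Part (a) shows that the distribution-free term $\Psi_\alpha(d/N)^{1-\alpha}$ is optimal up to logarithms at every error level $p\ge d/N$. Part (b) shows the same for both branches of the spherical bound. The risk bound holds for every predictor, so no other post-processing improves the rate in Theorem 3.

We can now locate the square root among all powers.

**Corollary 2.** *Fix $\alpha\in(0,1]$. For all sufficiently large $N$ and all $2\le d\le N$,*
$$\sup_{\mathcal D}\ \mathbb E_S\sup_{W:\ \Psi_\alpha(W)\le5}|\mathcal R_{\mathcal D}(f_W)-\mathcal R_S(f_W)|=\tilde\Theta\left(\Big(\frac dN\Big)^{\min\{1-\alpha,\,1/2\}}\right),$$
*with constants depending only on $\alpha$.*

Finally, Theorem 1 needs both Fisher matrices, and it needs depth two.

**Proposition 1.** *Let $x$ be uniform on the unit sphere, with $d\ge2$, and let $\alpha\in(0,1]$. For each class below there is a label distribution such that, for every $N$, the class almost surely contains a network with gap at least $1/16$:*

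1. *two-layer networks with $F_S=0$;*
2. *two-layer networks with $\operatorname{tr}F_{\mathcal D}^\alpha\le\varepsilon$, for any given $\varepsilon>0$;*
3. *three-layer ReLU networks with $\Psi_\alpha\le5$.*

## 7 Conclusion and Future Direction

The trace of the square root of the gradient covariance appeared in [1] as the cost of one optimally perturbed step. For two-layer ReLU networks, it also bounds the effective width and the generalization gap of the final model. No larger power gives the parametric rate.

We do not show that square-root noise reaches a small value of this quantity. Its limiting flow decreases $\operatorname{tr}F_S^{1/2}$ but may stop at a local minimum. Finding conditions under which it does not is a natural next problem.

---

# Supplementary Materials

Appendix A collects the tools. Appendices B, C and D prove the results of Sections 4, 5 and 6.

## A Preliminaries

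### A.1 Tools from Matrix Analysis

Throughout this subsection, $\alpha\in[1/2,1]$.

**Lemma 2.** *(i) If $\|Y\|_{\rm op}^2\le\kappa$ and $\|Y\|_F^2\le V\le\langle A,Y\rangle$, then $V\le\kappa^{1-\alpha}[A]$.*

*(ii) If every column of $A$ has at most $r$ nonzero entries, then at most $r^{1-\alpha}t^{-\alpha}[A]$ rows have squared norm greater than $t>0$.*

*Proof.* (i) Let $q=2\alpha$, with conjugate exponent $q'\ge2$. Hölder's inequality for Schatten norms gives
$$V\le[A]^{1/q}\,\|Y\|_{\rm op}^{1-2/q'}\|Y\|_F^{2/q'}\le[A]^{1/q}\,\kappa^{1/q-1/2}\,V^{1/q'}.$$
Rearranging proves the claim.

(ii) Suppose that there are $h$ such rows. Form $Y$ by shrinking each of them to norm $\sqrt t$ and setting the other rows to zero. Then $\|Y\|_F^2=ht\le\langle A,Y\rangle$. Cauchy–Schwarz on the support of each column gives
$$\|Y^\top v\|^2\le r\sum_{i,j}Y_{ij}^2v_i^2\le rt\|v\|^2 .$$
By (i), $ht\le(rt)^{1-\alpha}[A]$. ∎

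**Lemma 3.** *Let $[A]\le T$ with $T>0$. For every vector $a$ and integer $m\ge0$, there is a set $I$ of at most $m$ columns with*
$$\operatorname{dist}(Aa,\operatorname{span}A_I)^2\le8\|a\|^2\big(T/(m+1)\big)^{1/\alpha}.$$

*Proof.* Assume $a\ne0$, and put $\lambda=(2T/(m+1))^{1/\alpha}$. Draw $I$ with probability proportional to $\lambda^{-|I|}\det(A_I^\top A_I)$. By Cauchy–Binet, these weights sum to $Z=\det(\mathbb I+AA^\top/\lambda)$. Differentiating $\log Z$ in $\lambda$ gives
$$\mathbb E|I|=\sum_k\frac{s_k^2}{s_k^2+\lambda}\le\frac{[A]}{\lambda^\alpha}\le\frac{m+1}2 .$$

Let $D_I=\operatorname{dist}(Aa,\operatorname{span}A_I)^2$. Appending the column $Aa$ to $A$ increases $Z$ by $\sum_I\lambda^{-|I|-1}\det(A_I^\top A_I)D_I$. Computing the same increase by the matrix determinant lemma yields
$$\mathbb E D_I=(Aa)^\top(\mathbb I+AA^\top/\lambda)^{-1}Aa<\lambda\|a\|^2 .$$
Hence some $I$ satisfies
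$$\frac{|I|}{m+1}+\frac{D_I}{2\lambda\|a\|^2}<1.$$
This $I$ has the required properties, since $2^{1/\alpha}\le4$. ∎

### A.2 Tools from Learning Theory and Probability

**Lemma 4.** *Fix $N$ inputs. Consider the vectors obtained by evaluating any network with at most $m$ neurons, changing at most $s$ coordinates arbitrarily, and clipping. They have an $\ell^\infty$ cover of radius $1/N$ and log-cardinality at most $C(md+s)\log N$.*

*Proof.* By Sauer's lemma, $h$ strict affine inequalities on $\mathbb R^k$ have at most $(h+1)^k$ truth patterns. So there are at most $(N+1)^{m(d+1)+s}$ choices of activation patterns and changed coordinates.

For each choice, the unclipped vector lies in a subspace of dimension at most $m(d+1)+s$. Compare each coordinate with the $2N+1$ multiples of $1/N$ in $[-1,1]$. This splits the subspace into at most $(N(2N+1)+1)^{m(d+1)+s}$ classes. Within a class, clipped vectors differ by at most $1/N$ in each coordinate. ∎

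We also use three standard results.

**(P1) Dudley's bound.** Let $\mathcal V\subset[-1,1]^N$ have Euclidean covering numbers $\mathcal N(t)$, and let $\xi$ be a vector of independent random signs. Then
$$\mathbb E\sup_{v\in\mathcal V}|\langle\xi,v\rangle|\le C\sqrt N+C\int_1^{\sqrt N}\sqrt{\log\mathcal N(10t)}\,dt .$$

**(P2) Random points on the sphere** [15, Theorem 5.58]. Let a matrix have $k\le d$ independent columns, uniform on the unit sphere of $\mathbb R^d$. With probability at least $1-2e^{-cdt^2}$, all its singular values are within $C\sqrt{k/d}+t$ of $1$.

**(P3) Relative deviations** [16]. Suppose that a class of $[0,1]$-valued functions has, on any $2N$ points, an $\ell^\infty$ cover of radius $1/(2N)$ and size at most $\mathcal N$. With probability at least $1-\delta$, every member $h$ satisfies
$$\mathbb E_{\mathcal D}h\le3\,\mathbb E_Sh+C\log(4\mathcal N/\delta)/N.$$

## B Supplementary Materials of Section 4

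### B.1 Proof of Theorem 2

Discard the neurons with $a_j=0$, and let $E_j=\{i:w_j^\top x_i+b_j>0\}$. The Jacobian $J_S$ contains two blocks:

- the activation matrix $A$, with entries $A_{ij}=\sigma(w_j^\top x_i+b_j)$;
- the first-layer matrix $U$, whose $(i,j)$ block is the row vector $a_j\mathbf 1\{i\in E_j\}(x_i^\top,1)$.

Both satisfy $[A],[U]\le T$. Put $\tau=(\Lambda^{1-\alpha}T/n)^{1/\alpha}$.

**Step 1: every flow is small.** Build a directed graph with the following edges:

- from a source to neuron $j$, with capacity $ra_j^2$;
- from neuron $j$ to each sample $i\in E_j$, with capacity $a_j^2$;
- from each sample to a sink, with capacity $\tau$.

Take a maximum flow, of value $V$. Let $\phi_{ij}$ be the flow from $j$ to $i$, with $\phi_{ij}=0$ for $i\notin E_j$. Let $Y$ have $(i,j)$ block $(\phi_{ij}/a_j)u_i^\top$, where the $u_i$ come from Definition 1. Then
$$\langle U,Y\rangle=\sum_{i,j}\phi_{ij}\langle u_i,(x_i,1)\rangle\ge V,\qquad\|Y\|_F^2=\sum_{i,j}\frac{\phi_{ij}^2}{a_j^2}\le V .$$

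For fixed $j$, the numbers $t_{ij}=\phi_{ij}/a_j^2$ lie in $[0,1]$ and sum to at most $r$. They therefore form a convex combination of indicators of sets of size at most $r$. Hence $\|\sum_it_{ij}u_iu_i^\top\|_{\rm op}\le\Lambda$. For $v\in\mathbb R^N$ it follows that
$$\|Y^\top v\|^2=\sum_ja_j^2\Big\|\sum_it_{ij}v_iu_i\Big\|^2\le\Lambda\sum_ja_j^2\sum_it_{ij}v_i^2=\Lambda\sum_iv_i^2\sum_j\phi_{ij}\le\Lambda\tau\|v\|^2 .$$
Lemma 2(i) now gives $V\le(\Lambda\tau)^{1-\alpha}T=n\tau$.

**Step 2: take a minimum cut.** Let $B_1$ be the set of samples on the source side of a minimum cut. Each neuron contributes the smaller of two capacities: that of its source edge, and that of its edges to samples outside $B_1$. The max-flow min-cut theorem gives
$$\tau|B_1|+\sum_ja_j^2\min\{r,|E_j\setminus B_1|\}=V\le n\tau .$$
Call neuron $j$ *dense* if $|E_j\setminus B_1|\ge r$, and *sparse* otherwise. Then
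$$|B_1|\le n,\qquad\sum_{j\text{ dense}}a_j^2\le\frac{n\tau}r,\qquad\sum_{j\text{ sparse}}a_j^2\,|E_j\setminus B_1|\le n\tau .\tag{1}$$
Split $f_W=f^{\rm de}+f^{\rm sp}$ accordingly.

**Step 3: compress the dense neurons.** Apply Lemma 3 to the dense columns of $A$. By (1) and $k\le m+1$, some $m$-neuron subnetwork $g$ satisfies
$$\sum_i\big(f^{\rm de}(x_i)-g(x_i)\big)^2\le8\,\frac{n\tau}r\Big(\frac Tk\Big)^{1/\alpha}.\tag{2}$$

**Step 4: drop the sparse neurons.** If $r=1$, they vanish on the samples outside $B_1$, and we take $B=B_1$.

Otherwise, restrict $A$ to the sparse columns and the rows outside $B_1$. Each column has fewer than $r$ nonzero entries. By Lemma 2(ii), at most $n$ rows have squared norm greater than $t=(r^{1-\alpha}T/n)^{1/\alpha}$. Add these rows to $B_1$ to form $B$. Cauchy–Schwarz in each remaining row, together with (1) and $k\le n/r$, gives
$$\sum_{i\notin B}f^{\rm sp}(x_i)^2\le t\sum_{j\text{ sparse}}a_j^2\,|E_j\setminus B_1|\le\frac{n\tau}r\Big(\frac{rT}n\Big)^{1/\alpha}\le\frac{n\tau}r\Big(\frac Tk\Big)^{1/\alpha}.\tag{3}$$

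The total squared error outside $B$ is at most twice the sum of (2) and (3). Substituting the value of $\tau$ completes the proof. ∎

### B.2 Proof of Lemma 1

Put $Q=\Lambda^{1-\alpha}T^2$. Whichever term attains the minimum in $\nu(T)$, we have
$$Q\min\{n_*,d\}^{1-\alpha}\le n_*^2 .\tag{4}$$
The inputs are $(r,\Lambda)$-spread for every $r\le d$. Fix an integer $n\ge n_*$. We apply Theorem 2 in two ways.

*Coarse approximation.* Take $r=\min\{n_*,d\}$ and $m=\lfloor n_*^2/(nd)\rfloor$. Both $m+1$ and $n/r$ are at least $n_*^2/(nr)$, so $k$ is too. By (4), $Q/(r^\alpha nk)\le1$. After clipping, each index in $B$ contributes at most $4$. Hence
$$\sum_{i\le N}\big(\bar f_W(x_i)-\bar g(x_i)\big)^2\le26\,n,\qquad md\le n_*^2/n .\tag{5}$$

*Fine approximation.* Take $r=\min\{n,d\}$ and $m=\lfloor n/d\rfloor$, so that $k\ge n/r$. Since $r\le(n/n_*)\min\{n_*,d\}$, inequality (4) gives $Q/(r^\alpha nk)\le(n_*/n)^{1+\alpha}$. As $(1+\alpha)/\alpha\ge2$,
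$$\sum_{i\notin B}\big(f_W(x_i)-g(x_i)\big)^2\le18\,n_*^2/n,\qquad md+|B|\le3n .\tag{6}$$

If $t^2\ge n_*$, use (5) with $n=\lfloor t^2\rfloor$. Otherwise use (6) with $n=\lceil n_*^2/t^2\rceil$, and change the predictions of $g$ on $B$ to those of $f_W$.

In both cases, the clipped predictions of $f_W$ are within $\sqrt{26}\,t$ of a class from Lemma 4 with $md+s\le6n_*^2/t^2$. The cover in that lemma has Euclidean radius at most $1\le t$. Since $\sqrt{26}+1<7$, the claim follows. ∎

### B.3 Proof of Theorem 1

Let $S'$ be an independent sample of size $N$. The $2N$ inputs are always $(d,d)$-spread. On the sphere, take $u_i=(x_i,0)$ and apply (P2), with $t^2=C\log(N/\delta)$, to each of the at most $(2N+1)^d$ subsets of size at most $d$. In either case, the double sample is $(d,\Lambda)$-spread with probability at least $1-\delta/(4N)$.

For $j=1,\dots,N$, define $\gamma_j$ by $\nu(N^\alpha\gamma_j)=j$. For a number $t_j$ chosen below, let $\mathcal E_j$ be the event that some $W$ satisfies
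$$\Psi_\alpha(W)\le\gamma_j,\qquad|\mathcal R_{\mathcal D}(f_W)-\mathcal R_S(f_W)|>t_j+N^{-1/2}.$$

Fix $S\in\mathcal E_j$ and such a $W$. By Chebyshev's inequality, $|\mathcal R_{S'}(f_W)-\mathcal R_{\mathcal D}(f_W)|\le N^{-1/2}$ with probability at least $3/4$. By concavity and Markov's inequality, $\operatorname{tr}F_{S'}^\alpha\le4\operatorname{tr}F_{\mathcal D}^\alpha$ with probability at least $3/4$. On the latter event, subadditivity places $W$ in
$$\mathcal W_j=\{W:[J_{S\cup S'}]\le4N^\alpha\gamma_j\},$$
where $S\cup S'$ is the concatenated sample. Therefore
$$\mathbb P(\mathcal E_j)\le2\,\mathbb P\Big(\sup_{W\in\mathcal W_j}|\mathcal R_{S'}(f_W)-\mathcal R_S(f_W)|>t_j\Big).\tag{7}$$

Exchanging the $i$-th points of $S$ and $S'$ changes neither $\mathcal W_j$ nor the spread property. So the supremum in (7) has the same law as
$$Z=\sup_{W\in\mathcal W_j}\frac1N\Big|\sum_i\xi_i\big(\ell(\bar f_W(x_i'),y_i')-\ell(\bar f_W(x_i),y_i)\big)\Big|,$$
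where the $\xi_i$ are independent random signs.

Condition on a spread double sample. Lemma 1 applies to its $2N$ inputs with $n_*\le16j$, because $\nu(4T)\le16\nu(T)$. The vector of loss differences is a $\sqrt2$-Lipschitz function of the clipped predictions, and $7\sqrt2<10$. Thus (P1) gives
$$\mathbb E_\xi Z\le\frac C{\sqrt N}+\frac{Cj\sqrt{\log N}}N\int_1^{\sqrt N}\frac{dt}t\le\frac C{\sqrt N}+\frac{Cj\log^{3/2}N}N .$$
Changing one sign changes $Z$ by at most $2/N$. By McDiarmid's inequality, $Z$ exceeds
$$t_j=\frac{Cj\log^{3/2}N}N+C\sqrt{\frac{\log(N/\delta)}N}$$
with probability at most $\delta/(4N)$. Hence $\mathbb P(\mathcal E_j)\le\delta/N$.

With probability at least $1-\delta$, no $\mathcal E_j$ occurs. If $\Delta_\Lambda(\Psi_\alpha(W))>1$, the theorem is trivial. Otherwise use $j=\max\{1,\lceil N\Delta_\Lambda(\Psi_\alpha(W))\rceil\}$. The rounding costs at most $C\log^{3/2}N/N$, which the second term absorbs. ∎

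## C Supplementary Materials of Section 5

*Proof of Theorem 3.* Combine Lemma 4 with (P3), and take a union bound over $m=0,\dots,N$. With probability at least $1-\delta/2$, every network $g$ with at most $m\le N$ neurons satisfies
$$\mathcal R_{\mathcal D}(g)\le3\,\mathcal R_S(g)+\frac{C\,(md\log N+\log(N/\delta))}N .\tag{8}$$
As in B.3, the inputs are $(d,\Lambda)$-spread with probability at least $1-\delta/2$.

Write $\Delta=\Delta_\Lambda(\operatorname{tr}F_S^\alpha)$. We may assume $\Delta\le1$. Put $n_*=\max\{1,\lceil N\Delta\rceil\}$, and choose $T$ with $\nu(T)=n_*$, so that $[J_S]\le T$. Inequality (5) with $n=n_*$ gives a subnetwork $g$ with $md\le n_*$ and
$$\mathcal R_S(g)\le2\,\mathcal R_S(f_W)+13\,n_*/N .$$
Substituting into (8) proves the theorem. ∎

## D Supplementary Materials of Section 6

For a unit vector $e$, the *cap neuron* at $e$ is $x\mapsto\sigma(K(e^\top x-1)+1)$. On the unit sphere it takes values in $[0,1]$ and equals $1$ at $e$. Its active region shrinks to $e$ as $K\to\infty$.

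### D.1 Proof of Theorem 4

Since $y$ is independent of $x$, every predictor has risk at least $p(1-p)/4\ge p/8$.

Put $n=pN$ and $\hat x=x/\rho$. For a small absolute constant $c_0$, let
$$s=\max\big\{1,\lfloor\min\{n,\,c_0d/\log N\}\rfloor\big\}.$$
Then
$$c\,\frac{\min\{n,d\}}{\log N}\le s\le n .\tag{9}$$
With probability at least $3/4$, at most $4n$ labels equal $1$. Condition on such labels, and split the positive samples into at most $5n/s$ nonempty groups of size at most $s$.

**One neuron per group.** For each group we construct a neuron $h$ with three properties:

- it equals $1$ on the group and is inactive on all other training inputs;
- $h^2\le16s$ on the support of $x$;
- $\pi=\mathbb P(h(x)>0)\le1/(16Nd)$.

If $s=1$, use a sufficiently narrow cap neuron in $\hat x$. This works because the inputs are almost surely distinct.

If $s\ge2$, then $d/s\ge(\log N)/c_0$. By (P2), with probability at least $1-2Ne^{-cd}$, the matrix of the $\hat x_i$ in every group has smallest singular value at least $1/2$. The least-norm solution $v$ of $v^\top\hat x_i=1$ on the group then has $\|v\|^2\le4s$. Put $h(x)=\sigma(2v^\top\hat x-1)$, so that $h^2\le16s$.

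For an independent input, the spherical cap bound $\mathbb P(e^\top\hat x\ge t)\le e^{-dt^2/2}$ gives
$$\mathbb P(v^\top\hat x\ge1/2)\le e^{-d/(32s)}.$$
Since $d\le N\cdot(d/s)$, this is at most $1/(16N^2d)$ when $c_0$ is small. The inputs outside a group are independent of its vector $v$. A union bound shows that, for small $c_0$, all three properties hold for all groups with probability at least $3/4$.

**The spectrum.** Give each neuron the output weight $1/\lambda$, and multiply its input weights and bias by $\lambda>0$. The resulting network interpolates the sample. Its derivatives with respect to one neuron's $a$, $b$ and $w$ are
$$\lambda h,\qquad\lambda^{-1}\mathbf 1\{h>0\},\qquad\lambda^{-1}\mathbf 1\{h>0\}\,x .$$
By subadditivity, this neuron contributes at most
$$(\lambda^2s)^\alpha+(s/\lambda^2)^\alpha+s(\rho^2/\lambda^2)^\alpha\tag{10}$$
to $N^\alpha\operatorname{tr}F_S^\alpha$. Its contribution to $N^\alpha\operatorname{tr}F_{\mathcal D}^\alpha$ is at most
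$$(16sN\pi\lambda^2)^\alpha+(N\pi/\lambda^2)^\alpha+d^{1-\alpha}(N\pi\rho^2/\lambda^2)^\alpha .$$
This is also bounded by (10), because $16Nd\pi\le1$ and $\alpha\ge1/2$. Summing over the neurons and optimizing $\lambda$ gives
$$N^\alpha\Psi_\alpha\le\frac{20n}s\sqrt{s^\alpha(s^\alpha+s\rho^{2\alpha})}.$$

For $\rho=1/N$, the right side is at most $29\,ns^{\alpha-1}$. Together with (9), this proves (a).

For $\rho=1$, it is at most $29\,ns^{(\alpha-1)/2}$. By (9),
$$(N^\alpha\Psi_\alpha)^2\min\{n,d\}^{1-\alpha}\le Cn^2(\log N)^{1-\alpha}.$$
Use the first branch of $\Delta_1$ if $n\ge d$, and the second otherwise. This proves (b). ∎

### D.2 Proof of Corollary 2

*Upper bound.* For $\alpha\ge1/2$, apply Theorem 1 with $\delta=1/N$. For $\alpha<1/2$, apply it with exponent $1/2$ and use $\Psi_{1/2}\le\Psi_\alpha^{1/(2\alpha)}$.

*Lower bound for $\alpha\ge1/2$.* Apply Theorem 4(a) with $p=\kappa(d/N)^{1-\alpha}/\log N$, where $\kappa$ is a small constant. For large $N$, this $p$ lies in $[1/N,1/2]$. If $pN\ge d$, then $\Psi_\alpha\le C\kappa$. Otherwise $\Psi_\alpha\le Cp^\alpha(\log N)^{1-\alpha}\le C\kappa^\alpha$. So $\Psi_\alpha\le5$ for small $\kappa$, and the expected supremum of the gap is at least $p/16$.

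*Lower bound for $\alpha<1/2$.* Let $x$ be uniform on $\{\rho e_1,\dots,\rho e_d\}$, where $d\rho^{2\alpha}\le1/2$. Let $y$ be an independent fair bit. The single neuron $\sigma(w^\top x)$, with $w_k=\pm1/\rho$, can predict the majority training label at each point. Subadditivity over the diagonal entries gives $\Psi_\alpha\le2(2+d\rho^{2\alpha})\le5$.

Its gap is $\sum_k|D_k|/(8N)$, where $D_k$ is the number of ones minus the number of zeros observed at $\rho e_k$. We have $\mathbb ED_k^2=N/d$ and $\mathbb ED_k^4\le4(N/d)^2$. Hölder's inequality gives $\mathbb E|D_k|\ge\frac12\sqrt{N/d}$. The expected gap is therefore at least $\frac1{16}\sqrt{d/N}$. ∎

### D.3 Proof of Proposition 1

1. Let $y=0$. Choose a compact subset of the sphere that has measure at least $1/2$ and avoids the sample. Cover it by the active regions of finitely many cap neurons that are inactive on the sample. A large multiple of their sum is at least $1$ on this set. That network has $F_S=0$, training risk $0$ and population risk at least $1/8$.

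2. Let $y=1$, and sum the cap neurons at the training inputs, with output weights $1$. As $K\to\infty$, the parameter gradient stays bounded and its support has vanishing measure. Hence $F_{\mathcal D}\to0$. The training risk is $0$ for large $K$, and the population risk tends to $1/4$.

3. Let $y$ be an independent fair bit. Let $h_j$ be narrow cap neurons at the inputs labelled $0$, and take
$$f=a\,\sigma\Big(b-\sum_jv_jh_j\Big),\qquad a=b=1,\quad v_j=2 .$$
This network interpolates the sample, and its population risk is at least $1/16$. Its parameter gradient vanishes at the inputs labelled $0$. Outside the caps, the gradient is a fixed vector of squared norm $2$. Inside them, it is bounded uniformly in $K$. Thus $\operatorname{tr}F_S^\alpha\le2^\alpha$ and $\operatorname{tr}F_{\mathcal D}^\alpha\to2^\alpha$, so $\Psi_\alpha\le5$ for large $K$. ∎
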